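# Almost Sure Pointwise State Constraints Are Intractable for Every Fully Supported Random Conductivity on the Disc

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex control problem for the equation −div(κ∇u) = f + z on the unit disc, with a pointwise lower bound on u that must hold almost surely. Fix any rational K > 1 and any law of κ with full support in {1 ≤ κ ≤ K}. We prove that checking feasibility, and computing the optimal value, to inverse polynomial accuracy are NP-hard. The random field is not part of the input, which consists of a polynomial source, the height of a parabolic obstacle, and the accuracy. Without any complexity assumption, we also show that for a suitable height every semidefinite description of the feasible set with accuracy 1/N has size at least exp(N^c). The construction further implies that two-phase optimal design with a point-value cost is NP-hard at every rational contrast. For random checkerboards, it shows that the usual relaxations of the state constraint cannot be solved in time polynomial in the logarithm of their tolerance unless P = NP.

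**Keywords** Optimization under Uncertainty · PDE-Constrained Optimization · State Constraints · Computational Complexity · Semidefinite Formulations · Optimal Design

**Mathematics Subject Classification** 49M41, 49J45, 68Q17, 90C15, 90C22, 90C60

## 1 Introduction

This paper concerns the computational cost of almost sure (a.s.) state constraints. The state u solves

$$-\operatorname{div}(\kappa\nabla u)=f+z\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\tag{1.1}$$

where z is the control and the conductivity κ is random. For a given obstacle ψ, one requires

$$u\ge\psi\quad\text{in }D\quad\text{a.s.}\tag{1.2}$$

A common substitute for (1.2) is the chance constraint

$$\mathbb P(u\ge\psi\text{ in }D)\ge p.\tag{1.3}$$

In search of a tractable formulation, Kouri, Staudigl and Surowiec [13] instead impose

$$\Phi(z)\triangleq\mathbb E\int_D\varphi(\psi-u)\,dx\le\varepsilon\tag{1.4}$$

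with a smooth convex penalty φ. They solve the relaxed problem by stochastic approximation, with iteration bounds that are polynomial in 1/ε and in the inverse accuracy.

This leaves open whether (1.2) has to be relaxed at all. The constraint is convex. If only the source is random, it reduces to a single deterministic obstacle. One might therefore hope for a tractable reformulation when κ is subject only to pointwise bounds, as in [13].

We show that this hope fails. Let D be the unit disc, let K > 1 be rational, and fix any law of κ with full support in {1 ≤ κ ≤ K}. Testing (1.2) to accuracy 1/N, with N in unary, is NP-hard. So is the control problem, although it is strongly convex and has a uniform Slater point (Theorem 1). For suitable obstacles, no linear, second-order cone or semidefinite system of size below exp(N^c) describes the feasible set to this accuracy (Theorem 2).

Since the law is fixed, a combinatorial problem cannot be written into an expansion of κ. It must come from the source alone, and the worst case has to be identified among all measurable conductivities, including arbitrarily fine mixtures. The proof has three ingredients:

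1. A quadratic identity shows that, for suitable sources, the worst conductivity essentially equals 1 outside a family of thin needles.
2. A small, rapid modulation of the source makes each needle bistable: it is best either to leave it empty or to fill it.
3. The dipole interactions between needles can reproduce any quadratic function of binary variables.

Optimality conditions and Moreau–Yosida regularization for a.s. state constraints are studied in [7, 9, 11], and consistency of sample average approximations in [10]. For uncertain sources, tractable worst-case reductions appear in [8, 18]. From the wider perspective of robust optimization, NP-hardness is known for interval linear systems [20], for some robust convex programs [3], and for design problems with a general system matrix [1]. These reductions choose the matrix or the uncertainty set. We know of no published hardness result for a fixed elliptic equation with constant bounds on its coefficient, which is also the setting of the optimal design theory of Murat and Tartar [19].

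Several tools are borrowed. Polarization fields and quadratic translation bounds come from the theory of composites [17]. Lemma 4 quantifies the fact that nonconstant indicator functions do not lie in H^{1/2}; cf. [5]. Simulating one spin system by another is standard [2, 6]. Theorem 2 combines our construction with the lower bound of Lee, Raghavendra and Steurer [14].

Section 2 fixes the notation and collects the PDE estimates. Section 3 introduces the control problem and a discrete model. Section 4 contains the reduction and the main theorems. Section 5 treats (1.3), (1.4) and optimal design.

## 2 Notation and PDE Description

We identify ℝ² with ℂ and write $F\cdot G=\operatorname{Re}(F\bar G)$. The real inner product and the norm of L²(D;ℂ) are ⟨·,·⟩ and ‖·‖. Throughout, D is the unit disc and K > 1 is a fixed rational number. We give

$$\mathcal A\triangleq\{\kappa\in L^\infty(D):1\le\kappa\le K\}$$

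the L¹ metric, and write $u_\kappa[f]$ for the solution of (1.1) with z = 0. Unless stated otherwise, positive constants c, C and those implied by O(·) depend only on K.

**Assumption 1** *The law of κ gives positive probability to every nonempty open subset of 𝒜.*

An example is κ = 1 + (K−1)/(1+exp(−X)), where X is a Gaussian field with Matérn or squared exponential covariance. Thus the sample paths may be smooth.

Let Γ be the orthogonal projection of L²(D;ℂ) onto ∇H₀¹(D). Then U ≜ 2Γ − I is a self-adjoint isometry. Differentiating the Green function of the disc gives

$$UF(x)=\overline{\mathcal BF(x)}-\frac1\pi\int_D\frac{F(x')\,dx'}{(1-\bar xx')^2},\qquad \mathcal BF(x)\triangleq-\frac1\pi\,\mathrm{p.v.}\!\int\frac{F(x')\,dx'}{(x-x')^2}.\tag{2.1}$$

The kernel of U is bounded by (2/π)|x−x′|⁻², and U is bounded on L^q for 1 < q < ∞. The first lemma is the estimate of Meyers [16].

**Lemma 1** *For every q > 2 close to 2 there are c, C, depending on K and q, such that for all κ, κ′ ∈ 𝒜,*

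$$\|u_\kappa[f]\|_{W^{1,q}}+\|u_\kappa[f]\|_{C^{0,1-2/q}}\le C\|f\|_{W^{-1,q}},$$

$$\|u_\kappa[f]-u_{\kappa'}[f]\|_\infty\le C\|\kappa-\kappa'\|_{L^1}^c\|f\|_{W^{-1,q}}.$$

*Proof* Write f = Δw with $w\in W_0^{1,q}(D)$. The equation reads (I + Γ(κ−1))∇u = −∇w, and

$$I+\Gamma(\kappa-1)=\Big(I+U\frac{\kappa-1}{\kappa+1}\Big)\frac{\kappa+1}2.\tag{2.2}$$

By interpolation, the norm of U on L^q tends to 1 as q → 2. A Neumann series therefore inverts (2.2) for all exponents near 2. With Morrey's inequality, this gives the first bound.

The operator (2.2) maps $\nabla(u_\kappa-u_{\kappa'})$ to $\Gamma((\kappa'-\kappa)\nabla u_{\kappa'})$. Hölder's inequality with an exponent in (2,q) gives the second bound. ∎

Let e(x) ≜ −x/(2|x|²), so that ⟨e,∇w⟩ = πw(0) for $w\in W_0^{1,q}(D)$ and q > 2. For 0 < δ ≤ 1/10, set

$$y_0(x)\triangleq\min\{1,4|x|\}^\delta.$$

Then y₀e ∈ L². We write [y,U]F ≜ yUF − U(yF).

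**Lemma 2** *Let δ be small, depending on K, and let y be measurable with |y/y₀ − 1| ≤ 2δ. Then*

$$\|[y,U]R\|\le C\delta\|yR\|\qquad\text{whenever }yR\in L^2.\tag{2.3}$$

*For every κ ∈ 𝒜 there is a field E with yE ∈ L² such that P ≜ (κ−1)E satisfies E + ΓP = e. For $w\in W_0^{1,q}(D)$ with q > 2,*

$$\pi u_\kappa[\Delta w](0)=-\pi w(0)+Q(\kappa),\qquad Q(\kappa)\triangleq\langle\nabla w,P\rangle.\tag{2.4}$$

*Proof* The kernel of $y_0Uy_0^{-1}-U$ is bounded by

$$\frac2\pi\Big(\max\Big\{\frac{|x|}{|x'|},\frac{|x'|}{|x|}\Big\}^\delta-1\Big)|x-x'|^{-2}.$$

This bound is symmetric and homogeneous of degree −2. Its integral against |x′|⁻¹ is at most Cδ|x|⁻¹, so Schur's test proves (2.3) for y = y₀. Conjugation by y/y₀ changes the operator by O(δ).

The Neumann series for (2.2) now converges both in the norm ‖y·‖ and in $L^{q'}$, where q is near 2 and q′ is its dual exponent. Applying the inverse to e defines E. Since Γe = e, we have ΓE = E and Γ(κE) = e. Hence, for $u=u_\kappa[\Delta w]$,

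$$\langle e,\nabla u\rangle=\langle E,\kappa\nabla u\rangle=-\langle E,\nabla w\rangle=-\langle e,\nabla w\rangle+\langle P,\nabla w\rangle.\qquad∎$$

## 3 The Optimization Problem

### 3.1 Objective Function and Constraints

We use obstacles ψ(x) = ψ₀ − |x|² with ψ₀ ∈ [−1,0]. Define the margin

$$\mathsf m(f)\triangleq\inf_{\kappa\in\mathcal A}\ \min_{\bar D}\,(u_\kappa[f]-\psi).$$

By Lemma 1 and Assumption 1, this infimum equals the essential infimum under the law of κ. Thus (1.2) means 𝗆(f+z) ≥ 0. For |f| ≤ 1 and $\mathcal Z_{\rm ad}\triangleq\{z\in L^2(D):|z|\le2\}$, we consider

$$\min\Big\{\tfrac12\|z\|^2\ :\ z\in\mathcal Z_{\rm ad},\ \ u_\kappa[f+z]\ge\psi\text{ in }D\text{ a.s.}\Big\}.\tag{P}$$

The control z ≡ 2 is a Slater point whose margin is bounded below in terms of K alone. Indeed, $u_\kappa[f+2]\ge u_\kappa[1]\ge0$. The Green function bounds of [15] give $u_\kappa[1]\ge c$ for |x| ≤ 1/2, and ψ ≤ −1/4 elsewhere.

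### 3.2 A Discrete Model

Fix a rational δ ∈ (0,1/10].

**Definition 1** A *dipole energy* is a function of t ∈ {0,1}^m of the form

$$H(t)=\sum_jb_jt_j-\sum_{j\ne l}\lambda_j\rho_j\rho_l\operatorname{Re}\frac1{(p_j-p_l)^2}\,t_jt_l,\tag{3.1}$$

where $b_j\in\mathbb R$, $p_j\in\mathbb C$, $\rho_j>0$ and $\lambda_j\in\{1,1+\delta\}$. It has *size* at most Λ if Λ bounds m and all $|b_j|$, $|p_j|$, $|p_j-p_l|^{-1}$ and $\rho_j^{\pm1}$.

We say that H(t,t′) *simulates* F(t) with a given error if, for some constant H₀, the quantity $|\min_{t'}H(t,t')-F(t)-H_0|$ is at most that error for all t. Real data are called computable in polynomial time if this holds for any inverse polynomial accuracy.

**Lemma 3** *Let F be a quadratic polynomial in at most n binary variables, with integer coefficients bounded by n ≥ 2. Then a dipole energy of size $n^{O(1)}$ simulates F with error 1/100. Its data and H₀ are computable in polynomial time.*

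*Proof* We use spins σ = 2t − 1, which preserves the form (3.1) up to a constant. Linear terms can be carried through every step. So we may assume $F=\sum_{\alpha,\beta\le n}J_{\alpha\beta}\sigma_\alpha\sigma_\beta$ with $|J_{\alpha\beta}|\le n$.

*Step 1: a lattice energy.* Let S consist of the points $p_{\alpha\beta}=2\alpha+2i\beta$ and $p'_{\alpha\beta}=p_{\alpha\beta}+1$. For each β, form a tree from the row $\{p_{\alpha\beta}\}_\alpha$, the column $\{p'_{\beta\alpha}\}_\alpha$ and the edge $p_{\beta\beta}p'_{\beta\beta}$. Identify $\sigma_\beta$ with the spin at $p_{\beta\beta}$. The energy

$$\sum_{\alpha,\beta}J_{\alpha\beta}\sigma_{p_{\alpha\beta}}\sigma_{p'_{\alpha\beta}}+n^3\sum_{\text{tree edges }pp'}(1-\sigma_p\sigma_{p'})$$

simulates F exactly, because a broken edge costs at least the range of the first sum. Put $\sigma_p=0$ for p ∈ ℤ[i]∖S. Up to a constant, this energy is

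$$F_1=\sum_{p\in S}\ \sum_{o\in\{1,2,2i\}}A_{p,o}\sigma_p\sigma_{p+o},\qquad|A_{p,o}|\le2n^3.$$

*Step 2: an inverse cube energy.* We simulate F₁ by an energy

$$F_2=\sum_{j\ne l}\gamma_l\operatorname{Re}\frac{c_j}{(p_j-p_l)^3}\,\sigma_j\sigma_l,\qquad c_j\in\mathbb C,\quad\gamma_l>0.$$

For p ∈ S and |ζ| ≤ 1/2, let

$$\Sigma_p(\zeta)\triangleq\sum_{p'\in S}\frac{\zeta^3\sigma_{p'}}{(p+\zeta-p')^3}=\sigma_p-\sum_{k\ge3}\binom{k-1}2\zeta^k\sum_{o'\ne0}\frac{\sigma_{p+o'}}{(o')^k}.$$

Here o′ runs over ℤ[i]. Since $\sum_{o'\ne0}|o'|^{-3}<14$, we have $|\Sigma_p-\sigma_p|\le112|\zeta|^3$. This is less than 1/4 on |ζ| = 1/8.

For an integer M ≥ 6 and o ∈ {1,2,2i}, define

$$\pi_o(X)=\sum_k\pi_{o,k}X^k\triangleq(oX)^M\prod_{0<|o'|\le2,\ o'\ne o}\frac{X-1/o'}{1/o-1/o'}.$$

This polynomial has degree M + 11. It satisfies $\pi_o(1/o)=1$ and $\sum_{o'\ne0,o}|\pi_o(1/o')|\le C(2/\sqrt5)^M$. Set

$$R_p(\zeta)\triangleq-\sum_oA_{p,o}\sum_k\pi_{o,k}\binom{k-1}2^{-1}\zeta^{-k}.$$

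Then $|R_p|\le B/2$ for |ζ| ≥ 1/8, with $B=Cn^316^M$. The constant Laurent coefficient of $(R_p-B)\Sigma_p$ is

$$-B\sigma_p+\sum_oA_{p,o}\sigma_{p+o}+O\big(n^3(2/\sqrt5)^M\big).\tag{3.2}$$

Let $\zeta_1,\dots,\zeta_{3M}$ be equally spaced on |ζ| = 1/8. The function $(R_p-B)\Sigma_p$ has a pole of order less than 3M at 0, and it is O(B) on |ζ| = 1/2. By Cauchy's estimates, its mean over the $\zeta_k$ differs from (3.2) by $O(B4^{-3M})=O(n^34^{-M})$.

Give each p ∈ S the parameters c = 0 and γ = 1. At each point $p+\zeta_k$, add a spin $\sigma_{p,k}$ with $c=\zeta_k^3(R_p(\zeta_k)-B)/(3M)$ and γ = γ₀. Apart from terms containing γ₀, the resulting energy is

$$\sum_{p\in S}\frac1{3M}\sum_k\sigma_{p,k}\operatorname{Re}\big[(R_p-B)\Sigma_p\big](\zeta_k).$$

At each $\zeta_k$ we have $\sigma_p\operatorname{Re}[(B-R_p)\Sigma_p]\ge\frac34B-\frac58B>0$. So the minimum is attained at $\sigma_{p,k}=\sigma_p$. By (3.2), it equals $F_1-B|S|+O(n^5(2/\sqrt5)^M)$.

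Some M = O(log n) and an inverse polynomial γ₀ make the total error at most 1/200. All parameters are then polynomially bounded.

*Step 3: the dipole energy.* Let d > 0 be small. Move spin j of F₂ to $p_j+d^3c_j/\gamma_j$, and give it λ = 1 and $\rho=2\gamma_j$. Add two spins $\sigma_j^\pm$ at $p_j\pm id^2$, with λ = 1 + δ and $\rho=\gamma_j/(1+\delta)$. Up to relative errors $n^{O(1)}d$ in its coefficients, the energy within this triple is

$$\frac{\gamma_j^2d^{-4}}{1+\delta}\Big[(4+2\delta)\sigma_j(\sigma_j^++\sigma_j^-)+\tfrac12\sigma_j^+\sigma_j^-\Big].$$

Interactions between different triples are bounded by $n^{O(1)}$. For a small inverse polynomial d, minimization therefore forces $\sigma_j^\pm=-\sigma_j$. The energy within a triple is then constant. Sums over the triple satisfy

$$\sum\lambda\rho\sigma=0,\qquad\sum\lambda\rho\sigma\,(p-p_j)=2d^3c_j\sigma_j,\qquad\sum\rho\sigma=\frac{2\delta\gamma_j}{1+\delta}\sigma_j.$$

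A first-order Taylor expansion of the kernel shows that the remaining energy is

$$\frac{8\delta d^3}{1+\delta}F_2+O(n^{O(1)}d^4).$$

Multiply every ρ by $(8\delta d^3/(1+\delta))^{-1/2}$, and choose d so that the error is at most 1/200. ∎

## 4 The Reduction

### 4.1 A Bistable Needle

For an integer frequency ν, define on ℝ

$$G(\xi)\triangleq(1-\xi^2)_+^5,\qquad a(\xi)\triangleq1+\delta\sin\nu\xi,\qquad g\triangleq G/a,$$

$$G^\sharp(\xi)\triangleq\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{G'(\xi')}{\xi-\xi'}\,d\xi',\qquad W(\xi,\xi')\triangleq\frac{(a(\xi)-a(\xi'))^2}{4\pi(\xi-\xi')^2}.$$

The function g will be the thickness profile of a needle. The cost of a deviation d from the empty or the full needle will be bounded below by

$$\Psi(d)\triangleq\iint W(\xi,\xi')\,d(\xi)\,(g-d)(\xi')\,d\xi\,d\xi'-\int aG^\sharp d.$$

**Lemma 4** *For every δ ∈ (0,1/10] there are ν and c₀ > 0 such that Ψ(d) ≥ c₀∫d whenever 0 ≤ d ≤ g and ∫d ≤ ½∫g.*

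*Proof* The function $G^\sharp$ is of class C², and integration by parts gives $G^\sharp(\pm1)<0$. Choose c₀ and a compact interval I ⊂ (−1,1), both independent of ν, such that $aG^\sharp\le-c_0$ on [−1,1]∖I and $\int_Ig\ge\frac34\int g$. It suffices to show that the double integral in Ψ is at least $c\delta^2\log\nu\int_Id$ for large ν.

On I, put ϑ = d/g and

$$\mathsf d(\xi,\xi')\triangleq\vartheta(\xi)(1-\vartheta(\xi'))+\vartheta(\xi')(1-\vartheta(\xi)).$$

This is the probability that two independent bits differ, so 𝖽 satisfies the triangle inequality. Since g ≥ c on I, the double integral in Ψ is at least $c\iint_{I^2}W\mathsf d$. Since $\int_I(g-d)\ge\frac14\int g$, we also have $\iint_{I^2}\mathsf d\ge c\int_Id$. With $W_0(\xi,\xi')\triangleq\min\{\nu,|\xi-\xi'|^{-1}\}^2$, it remains to prove

$$\log\nu\iint_{I^2}\mathsf d\ \le\ 4\iint_{I^2}W_0\mathsf d\ \le\ C\delta^{-2}\iint_{I^2}W\mathsf d.\tag{4.1}$$

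Let S(h) be the integral of 𝖽(ξ,ξ+h) over those ξ for which both points lie in I. The triangle inequality gives S(h) ≤ kS(h/k) for integers k ≥ 1. Hence $\int_0^2S\le k^2\int_0^{2/k}S$. Dividing by k and summing over k ≤ ν proves the first inequality.

For the second, fix ξ, ξ′ ∈ I. Consider the points ξ″ ∈ I with |ξ″−ξ| ≤ 2π/ν at which sin νξ″ differs by at least c from both sin νξ and sin νξ′. For small c and large ν, they form a set of measure at least 1/ν. On this set,

$$\nu^2\le C\delta^{-2}W(\xi,\xi''),\qquad W_0(\xi,\xi')\le C\delta^{-2}W(\xi'',\xi').$$

Average 𝖽(ξ,ξ′) ≤ 𝖽(ξ,ξ″) + 𝖽(ξ″,ξ′) over this set, multiply by W₀(ξ,ξ′), and integrate. In the first term, use ∫W₀ dξ′ ≤ 4ν. In the second, integration in ξ contributes at most 4π/ν. This proves (4.1). ∎

For small s > 0, let L ≜ log(1/s) and $\hat\omega\triangleq\{\xi\in\mathbb C:0<\xi_2<sg(\xi_1)\}$.

**Lemma 5** *Let $\phi=b(\xi_1)1_{\hat\omega}$, where b = 1 or b = a. Then (I+ℬ)φ = O(s) a.e. in ℂ. If b = a, then*

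$$\tfrac12\operatorname{Re}(I+\mathcal B)\phi=sG^\sharp(\xi_1)+O(s^2L)\quad\text{a.e. in }\hat\omega.$$

*Here the constants may depend on δ and ν.*

*Proof* Since $\partial_1=\partial+\bar\partial$, we have $(I+\mathcal B)\phi=\frac1{\pi\xi}*\partial_1\phi$. Hence

$$(I+\mathcal B)\phi=\frac s\pi\Big(\int_0^1I_\vartheta[b'g]\,d\vartheta+I_1[bg']\Big),\qquad I_\vartheta[h](\xi)\triangleq\int\frac{h(t)\,dt}{\xi-\gamma(t)},$$

where γ(t) = t + iϑsg(t). These integrals are bounded for |ξ₁| ≥ 2. For |ξ₁| < 2, integrate over |t−ξ₁| ≤ 3 and write

$$h(t)=h(\xi_1)\frac{\gamma'(t)}{\gamma'(\xi_1)}+\tilde h(t),\qquad\tilde h(t)=h(t)-h(\xi_1)+O(s|t-\xi_1|).$$

The integral of γ′/(ξ−γ) is purely imaginary, because the endpoints of the curve are equidistant from ξ. It is bounded, because the curve is a graph. The first term thus contributes O(1), with real part O(s).

The quotient $\tilde h/(\xi-\gamma)$ is bounded. For $\xi\in\hat\omega$, it differs from (h(t)−h(ξ₁))/(ξ₁−t) by O(min{1, s/|t−ξ₁|}). So $I_\vartheta[h]=O(1)$, and on $\hat\omega$,

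$$\operatorname{Re}I_\vartheta[h]=\mathrm{p.v.}\!\int\frac{h(t)}{\xi_1-t}\,dt+O(sL).$$

Finally, a′g + ag′ = G′. ∎

### 4.2 Construction of the Source

We will fix a small rational τ > 0, then a small rational δ, and then ν from Lemma 4. All three depend only on K.

Let H be a dipole energy of size at most Λ. The symbol $O_\Lambda$ hides a polynomial in Λ, whose coefficients may depend on K, τ, δ and ν. The parameter r > 0 is smaller than the reciprocal of a suitable such polynomial, and s ≜ r⁴.

Define

$$e_*\triangleq\frac{1+i\sqrt K}{\sqrt{K+1}},\quad x_*\triangleq-\frac{e_*}2,\quad\mu_*\triangleq-\bar e_*^{\,2},\quad v_*\triangleq\mu_*e_*,\quad P_*\triangleq\frac{K-1}{\sqrt K}\,i\bar e_*.$$

Then $e(x_*)=e_*$ and $\mu_*=\exp(i\alpha)$ with 0 < α < π/2. Direct calculation gives

$$\operatorname{Re}\mu_*=\frac{K-1}{K+1},\qquad\mu_*^{1/2}e_*=i,\qquad\bar\mu_*P_*=\bar P_*,\qquad v_*\cdot P_*=0,\tag{4.2}$$

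$$\frac{P_*}{K-1}=\frac{2e_*}{2+(K-1)(1-\bar\mu_*)}=e_*-i\operatorname{Im}P_*.\tag{4.3}$$

Thus $P_*$ is the polarization of a thin horizontal layer of conductivity K in the field $e_*$. Where $\nabla w=v_*$, such a layer does not change Q to first order.

*The background.* Let

$$\mu(x)\triangleq\exp\Big(i\alpha\min\Big\{1,\delta\log_+\frac\delta{|x-x_*|}\Big\}\Big).$$

Then $\operatorname{Re}\mu\ge\operatorname{Re}\mu_*$ and $|x-x_*||\nabla\mu|\le2\delta$. Moreover, μ = 1 for $|x-x_*|\ge\delta$, and $\mu=\mu_*$ near $x_*$. Let w₀ be the radial function with ∇w₀ = y₀²e that vanishes on ∂D. Put

$$w_1\triangleq(1+\tau)w_0+\big[(\mu+\tau\mu^{1/2}-1-\tau)e_*\big]\cdot(x-x_*).$$

We have $\nabla w_1=y_0^2(\mu+\tau\mu^{1/2}+O(\delta))e$ in D. Near $x_*$, we have $\nabla w_1=v_*+i\tau+O(|x-x_*|)$.

*The needles.* Set

$$x_j\triangleq x_*+s^2p_j,\qquad r_j\triangleq s^2r\sqrt{\rho_j},\qquad\omega_j\triangleq x_j+r_j\hat\omega,\qquad\omega\triangleq\bigcup_j\omega_j.$$

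Near $x_j$ we use the coordinate $\xi=(x-x_j)/r_j$. For small r, the discs {|ξ| ≤ 3} are disjoint, and $\mu=\mu_*$ and y₀ = 1 on them. Let m₀ ≜ ∫g and m₂ ≜ ∫a²g. Define

$$\ell_j(\xi_1)\triangleq\lambda_j\Big(\int W(\xi_1,\xi')g(\xi')\,d\xi'-(aG^\sharp)(\xi_1)\Big)+\hat b_j,\qquad\hat b_j\triangleq\frac{m_2r^2b_j}{2\pi\rho_j},$$

$$\hat w_j(\xi)\triangleq\operatorname{Re}v_*\int_0^{\xi_1-\sqrt K\xi_2}(\lambda_ja^2-1)+\frac{|P_*|^2}{\operatorname{Im}P_*}\,s\,\ell_j(\xi_1)\,\xi_2-\tau\min\{(\xi_2)_+,sg(\xi_1)\}.$$

Fix an explicit smooth cutoff η with values in [0,1], equal to 1 for |ξ| ≤ 2 and to 0 for |ξ| ≥ 3. The source will be Δw, and the weight will be y, where

$$w\triangleq w_1+\sum_jr_j\,\eta(\xi)\hat w_j(\xi),\qquad y\triangleq y_0+\sum_j\eta(\xi)\big(\sqrt{\lambda_j}\,a(\xi_1)-1\big).$$

Note that w is affine in $(b_j)$ and that |y/y₀ − 1| ≤ 2δ.

The gradient of the first term of $\hat w_j$ is $(\lambda_ja^2(\xi_1-\sqrt K\xi_2)-1)v_*$. The gradient of the last term is −iτ in the needle and $O_\Lambda(s)$ outside. Consequently, v′ ≜ ∇w − y²μe satisfies

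$$v'=y^2(\tau\mu^{1/2}+O(\delta))e\quad\text{in }D\setminus\omega,\tag{4.4}$$

$$v'=O_\Lambda(s),\qquad v'\cdot P_*=|P_*|^2s\,\ell_j(\xi_1)+O_\Lambda(s^2)\quad\text{in }\omega_j.\tag{4.5}$$

### 4.3 Preparatory Estimates

For t ∈ {0,1}^m, let

$$\chi_t\triangleq\sum_jt_j1_{\omega_j},\qquad\kappa_t\triangleq1+(K-1)\chi_t,\qquad P_t\triangleq\chi_tP_*.$$

Define

$$\mathcal MF\triangleq\bar\mu yF+U(yF),\qquad\mathcal N(F,F')\triangleq\tfrac12\langle\bar\mu yF,[y,U]F'\rangle.$$

For $0\le\chi\le1_\omega$, set

$$\mathcal L_t(\chi)\triangleq\langle v',\chi P_*\rangle+\tfrac12\langle\mathcal M(\chi P_*),\mathcal MP_t\rangle-\tfrac14\|\mathcal MP_t\|^2+\mathcal N(\chi P_*,\chi P_*).$$

The next lemma reduces the minimization of Q over all of 𝒜 to this explicit functional.

**Lemma 6** *Let τ, and then δ, be sufficiently small. For all κ ∈ 𝒜 and all t, with $\chi\triangleq1_\omega(\kappa-1)/(K-1)$,*

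$$Q(\kappa)\ge\mathcal L_t(\chi)-O_\Lambda(s^2L^2)|\omega|,\qquad Q(\kappa_t)\le\mathcal L_t(\chi_t)+O_\Lambda(s^2L^2)|\omega|.$$

*Proof* *Step 1: a quadratic lower bound.* Let Π ≜ (κ−1)(K−κ)|E|² ≥ 0. We have e = E + ½P + ½UP, and P is a real multiple of E. Therefore, pointwise,

$$(\mu e)\cdot P=\operatorname{Re}\mu\,\Big(\frac\Pi{K-1}+\frac{K+1}{2(K-1)}|P|^2\Big)+\tfrac12(\bar\mu P)\cdot UP.$$

Multiply by y², use Re μ ≥ (K−1)/(K+1), and integrate. Since U is an isometry, we obtain

$$Q(\kappa)\ge\langle v',P\rangle+\frac1{K+1}\int y^2\Pi+\tfrac14\|\mathcal MP\|^2+\mathcal N(P,P).\tag{4.6}$$

Equality holds if κ = 1 outside ω.

*Step 2: expansion.* Put $R\triangleq P-\chi P_*$ and $X\triangleq\mathcal M(P-P_t)$. By (2.1), (4.2) and U² = I,

$$\mathcal MP_t=\bar P_*\overline{(I+\mathcal B)(y\chi_t)}+O(|\omega|),\qquad U\mathcal MP_t=P_*\overline{(I+\mathcal B)(y\chi_t)}+O(|\omega|).\tag{4.7}$$

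Both fields are $O_\Lambda(s)$ in L^∞, by Lemma 5 and $|\omega|=O_\Lambda(s^4)$.

For $x'\in\omega_j$ and x ∈ D, we have $|y(x)-y(x')|=O_\Lambda(|x-x'|/r_j)$. The kernel bound for U then gives

$$\|[y,U]F\|_\infty=O_\Lambda(sL)\|F\|_\infty\quad\text{for }F\text{ supported in }\omega.\tag{4.8}$$

The operator [y,U] is antisymmetric. So (4.5), (4.7) and (4.8) show that each of

$$\int_\omega v'\cdot R,\qquad\langle\mathcal MR,\mathcal MP_t\rangle,\qquad\mathcal N(R,\chi P_*),\qquad\mathcal N(\chi P_*,R)$$

is $O_\Lambda(sL)\|R\|_{L^1}$. Thus (4.6) becomes

$$Q(\kappa)\ge\mathcal L_t(\chi)+\int_{D\setminus\omega}v'\cdot P+\frac{\int y^2\Pi}{K+1}+\tfrac14\|X\|^2+\mathcal N(R,R)+O_\Lambda(sL)\|R\|_{L^1},\tag{4.9}$$

again with equality if κ = 1 outside ω. Let Y ≜ X + [y,U]R. By (2.3),

$$\tfrac14\|X\|^2+\mathcal N(R,R)\ge\tfrac18\|Y\|^2-C\delta\|yR\|^2.\tag{4.10}$$

*Step 3: pointwise bounds.* Put $Z\triangleq\bar\mu P+UP$. Then yZ = ℳP + [y,U]P, so (4.7) and (4.8) give $yZ=Y+O_\Lambda(sL)$. From UP = 2(e−E) − P, we get

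$$E=\frac{2e-Z}{A},\qquad A\triangleq2+(\kappa-1)(1-\bar\mu).\tag{4.11}$$

Here 2 ≤ |A| ≤ 2K and $\operatorname{Re}(\mu^{1/2}A)=2\operatorname{Re}\mu^{1/2}\ge\sqrt2$. Also, y|e| and y²|e| are at least 1/4 in D.

Consider a point outside ω, where R = P. Let c₁ be a small constant depending on K.

- Suppose |Z| ≤ c₁|e|. Then (4.11) gives |P| ≤ C|e| and $(\mu^{1/2}e)\cdot P\ge c|e||P|$. By (4.4), v′·P ≥ (cτ − Cδ)y²|e||P|.
- Suppose |Z| > c₁|e|. Then |Y| ≥ y|Z|/2 for small r, and |e| + |P| ≤ C|Z|. Hence y²(|e||P| + |P|²) ≤ C|Y|² and |v′·P| ≤ C(τ+δ)|Y|².

Choosing τ small and δ ≪ τ, we obtain in both cases

$$v'\cdot P+\tfrac18|Y|^2\ge c\tau\,(|R|+y^2|R|^2)\quad\text{in }D\setminus\omega.\tag{4.12}$$

In ω, (4.3) and (4.11) give

$$|R|\le C\big(|Z|+|e-e_*|+(\kappa-1)(K-\kappa)\big).$$

If |Z| ≤ 1, then |E| ≥ c, and the square of the last term is at most CΠ. Otherwise it is at most C|Z|². Hence

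$$\frac{y^2\Pi}{K+1}+\tfrac18|Y|^2\ge c|R|^2-O_\Lambda(s^2L^2)\quad\text{in }\omega.\tag{4.13}$$

Insert (4.10), (4.12) and (4.13) into (4.9). The term Cδ‖yR‖² is absorbed because δ ≪ τ. The term $O_\Lambda(sL)|R|$ is absorbed by cτ|R| outside ω, and by Young's inequality in ω. This proves the first assertion.

*Step 4: the upper bound.* Let $\kappa=\kappa_t$. Then $R=P-P_t$ is supported in $\{\chi_t=1\}$. On that set, P/(K−1) + ΓP = e. By Lemma 5 with b = 1 and by (4.3), we have on the same set

$$\frac{P_t}{K-1}+\Gamma P_t=\frac{P_*}{K-1}+\frac{P_*-\bar P_*}2+O_\Lambda(s)=e+O_\Lambda(s).$$

Subtract the two equations, test with R, and use Γ ≥ 0. This yields $\|R\|=O_\Lambda(s)|\omega|^{1/2}$. Now (4.9) holds with equality, with Π = 0 and ‖X‖ ≤ C‖R‖. The second assertion follows. ∎

**Proposition 1** *Let $\theta\triangleq|P_*|^2m_0m_2r^{28}/(2\pi^2)$. Both $\inf_{\kappa\in\mathcal A}u_\kappa[\Delta w](0)$ and $\min_tu_{\kappa_t}[\Delta w](0)$ equal*

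$$-w(0)+\theta\big(\min H+O_\Lambda(r)\big).$$

*Proof* Let T ≜ ½Re(I+ℬ), acting on real functions. Off the diagonal, its kernel is $T(x-x')=-\frac1{2\pi}\operatorname{Re}(x-x')^{-2}$. Use (4.5) and (4.7), and symmetrize the kernel of 𝒩. Up to an error $O_\Lambda(s^2)|\omega|$, this gives

$$\frac{\mathcal L_t(\chi)}{|P_*|^2}=s\sum_j\int_{\omega_j}\ell_j\chi+\int y(2\chi-\chi_t)\,T(y\chi_t)+\frac12\iint(y(x)-y(x'))^2\,T(x-x')\chi(x)\chi(x').\tag{4.14}$$

In the coordinates of $\omega_j$, let $\phi_j(\xi_1)\triangleq s^{-1}\int\chi\,d\xi_2$, where the integral is taken across that needle. Then $0\le\phi_j\le g$. Put $d_j\triangleq|\phi_j-t_jg|$, so that $\|\chi-\chi_t\|_{L^1}=s\sum_jr_j^2\int d_j$.

*Terms involving one needle.* Lemma 5 evaluates the second term of (4.14). In the third, the rescaled kernel is

$$-\lambda_jW(\xi_1,\xi_1')+O_\Lambda\big(\min\{1,s^2|\xi_1-\xi_1'|^{-2}\}\big).$$

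Up to $O_\Lambda(s^2L)|\omega_j|$, needle j therefore contributes $s^2r_j^2$ times

$$\int\ell_j\phi_j+\lambda_jt_j\int aG^\sharp(2\phi_j-g)-\lambda_j\iint W\phi_j(\xi)\phi_j(\xi')=\lambda_j\Psi(d_j)+\hat b_j\int\phi_j.$$

The equality follows from the definition of $\ell_j$, both for $t_j=0$ and for $t_j=1$.

*Terms involving two needles.* For j ≠ l and $x\in\omega_j$, we have $\int_{\omega_l}|T(x-x')|\,dx'=O_\Lambda(sr^2)$. Replacing χ by $\chi_t$ in these terms thus costs $O_\Lambda(sr^2)\|\chi-\chi_t\|_{L^1}$. After this replacement, they sum to

$$\sum_{j\ne l}t_jt_l\int_{\omega_j}\!\int_{\omega_l}y(x)^2\,T(x-x')=-\frac{m_0m_2}{2\pi}s^6r^4\Big(\sum_{j\ne l}\lambda_j\rho_j\rho_l\operatorname{Re}\frac{t_jt_l}{(p_j-p_l)^2}+O_\Lambda(r)\Big).$$

We have $s^6r^4=r^{28}$, $\hat b_j=O_\Lambda(r^2)$ and $s^2L^2|\omega|=O_\Lambda(r^{29})$. Collecting terms gives

$$\mathcal L_t(\chi)=\pi\theta\big(H(t)+O_\Lambda(r)\big)+|P_*|^2s^2\sum_jr_j^2\Big(\lambda_j\Psi(d_j)+O_\Lambda(r^2)\int d_j\Big).$$

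Given κ, choose each $t_j$ so that $\int d_j\le\frac12\int g$. By Lemma 4, the last sum is then nonnegative for small r. For $\chi=\chi_t$, it vanishes. Lemma 6 and (2.4) complete the proof. ∎

### 4.4 Main Hardness Argument

Fix an integer k₀ ≥ 0. Polynomials are encoded by listing all their coefficients. For n ≥ 2 and $F_0\in\frac1{16}\mathbb Z$ with |F₀| ≤ n², let

$$F_J(t)\triangleq F_0+\sum_{1\le\alpha\le\beta\le n}J_{\alpha\beta}t_\alpha t_\beta,\qquad t\in\{0,1\}^n,\quad J\in\mathcal J\triangleq[-n,n]^{n(n+1)/2}.$$

**Proposition 2** *Given n and F₀, one can compute in time $n^{O(1)}$ an integer $N=n^{O(1)}$, a rational ψ₀ ∈ [−1,0], and a rational affine map $J\mapsto f_J$ into polynomials, with the following properties. For all J ∈ 𝒥, we have $\|f_J\|_{C^{k_0}(\bar D)}\le1$, and:*

1. *if $\min F_J\ge1/16$, then $\mathsf m(f_J)\ge1/N$;*
2. *if $\min F_J\le-1/16$, then $u_{\kappa_t}[f_J](0)\le\psi_0-2/N$ for one of the two-valued conductivities $\kappa_t$.*

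*Proof* Put $t_{\alpha\alpha}=t_\alpha$, and introduce binary variables $t_{\alpha\beta}$ for α < β. Consider Rosenberg's penalty [21],

$$n\sum_{\alpha<\beta}\big(t_\alpha t_\beta-2t_{\alpha\beta}(t_\alpha+t_\beta)+3t_{\alpha\beta}\big).$$

Each bracket vanishes if $t_{\alpha\beta}=t_\alpha t_\beta$, and is at least 1 otherwise. Simulate this penalty by Lemma 3, and add the linear terms $\sum J_{\alpha\beta}t_{\alpha\beta}$. We obtain dipole energies $H_J$ of size $n^{O(1)}$ with

$$|\min H_J-\min F_J-H_1|\le1/100,$$

where H₁ does not depend on J. Only the $b_j$ depend on J, and they do so affinely. Hence the potential $w=w_J$ is affine in J.

Take r inverse polynomial and so small that the error $O_\Lambda(r)$ in Proposition 1 is at most 1/100 in modulus. We may also assume that u₀ ≜ −w(0) + θH₁ is at most −w(0)/2 < 0. This number does not depend on J.

We next replace Δw by a polynomial. For |x| > 3/4, the function w is a multiple of log|x|, and we extend it accordingly. Let $w^h$ be its radial mollification at a small scale h. By the mean value property, $w^h=w$ near ∂D.

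The field ∇w has polynomially bounded total variation and $L^{2+2\delta}$ norm. Fix q ∈ (2,2+δ) as in Lemma 1. Interpolation between L¹ and $L^{2+2\delta}$ gives

$$\|\nabla(w^h-w)\|_{L^q}\le n^{O(1)}h^c.$$

For inverse polynomial h, the function $\Delta w^h$ has a polynomially bounded Lipschitz constant on [−1,1]². Its Bernstein polynomials of polynomial degree therefore approximate it uniformly to any inverse polynomial accuracy. Their $C^{k_0}$ norms are polynomially bounded.

These operations are linear. The required point values are integrals of explicit functions, which Riemann sums compute in polynomial time. Round u₀ and the coefficients of the resulting affine map to rational numbers. By Lemma 1 and Proposition 1, we obtain polynomials $\tilde f_J$ with

$$\Big|\inf_\kappa u_\kappa[\tilde f_J](0)-u_0-\theta\min F_J\Big|\le\theta/32.$$

The same bound holds for the minimum over the $\kappa_t$.

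By the Hölder bound in Lemma 1, there is an integer $B=n^{O(1)}$ such that

$$u_\kappa[\tilde f_J](x)\ge u_\kappa[\tilde f_J](0)-\theta/64-B|x|^2$$

for all κ, J and x. Enlarge B so that it also bounds |u₀| and $\|\tilde f_J\|_{C^{k_0}}$. Then $f_J=\tilde f_J/B$, ψ₀ = u₀/B and any integer N ≥ 64B/θ of polynomial size have the stated properties. ∎

**Theorem 1** *Fix a rational K > 1, an integer k₀ ≥ 0, and a law satisfying Assumption 1. The input is a rational polynomial f with $\|f\|_{C^{k_0}(\bar D)}\le1$, a rational ψ₀ ∈ [−1,0], and an integer N in unary. It is NP-hard to distinguish between*

1. *$u_\kappa[f]\ge\psi+1/N$ in D almost surely, and*
2. *$u_\kappa[f](0)<\psi(0)-1/N$ with positive probability.*

*It is also NP-hard to compute the optimal value of (P) within 1/N.*

*Proof* It is NP-hard to decide whether a graph on n vertices has a cut with at least k edges [12]. Apply Proposition 2 to

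$$F_J(t)=k-\tfrac12-\sum_{\text{edges }\alpha\beta}(t_\alpha+t_\beta-2t_\alpha t_\beta).$$

If there is no such cut, the first alternative holds. If there is one, Lemma 1 and Assumption 1 give the second alternative.

In the first case, the optimal value of (P) is 0. In the second case, every feasible z satisfies $u_{\kappa_t}[z](0)\ge2/N$. Lemma 1 then gives ‖z‖ ≥ c/N, so the optimal value is at least c²/(2N²). Replacing N by a suitable multiple of N² proves the last claim. ∎

We now turn to formulations of the feasible set, with f = 0.

**Definition 2** A *semidefinite description of size R* is a set

$$\mathsf K=\{z\in L^2(D):A(z,\zeta)\succeq0\text{ for some }\zeta\in\mathbb R^l\},$$

where l is arbitrary and A is an affine map into symmetric R×R matrices. It has *accuracy* 1/N if, for all $z\in\mathcal Z_{\rm ad}$,

$$\mathsf m(z)\ge1/N\ \Longrightarrow\ z\in\mathsf K\ \Longrightarrow\ \mathsf m(z)\ge-1/N.$$

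This includes linear and second-order cone systems with auxiliary variables. The map A need not be computable.

**Theorem 2** *Fix a rational K > 1 and a law satisfying Assumption 1. There is c > 0 such that, for every large N and some ψ₀ ∈ [−1,0] depending on N, every semidefinite description with accuracy 1/N has size at least exp(N^c).*

*Proof* The psd rank of a nonnegative matrix is the least R for which its entries can be written as $\operatorname{tr}(A_jB_l)$ with positive semidefinite R×R matrices. We use two published results.

First, suppose that a linear image of an affine section of the R×R semidefinite cone contains given points and satisfies given affine inequalities. Then the matrix of slacks of these points in these inequalities has psd rank at most R [22, Thm. 3.3].

Second, let $h:\{0,1\}^m\to[0,1]$. Suppose that a pseudo-density 𝒟 of degree d satisfies 𝔼[𝒟h] < −ε′, where 0 < ε′ ≤ 1 and 𝔼 is the uniform mean. For n ≥ 2m, consider the matrix $(h(t_S))$, indexed by the m-subsets S of {1,…,n} and by t ∈ {0,1}ⁿ. By [14, Thm. 3.8], its psd rank is at least

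$$\Big(\frac{c\,\varepsilon'n}{dm^2\|\mathcal D\|_\infty\log n}\Big)^{d/4}\Big(\frac{\varepsilon'}{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eh}.$$

For odd m ≥ 3, there is a pseudo-density of degree m with $\|\mathcal D\|_\infty\le m^{3/2}$ and $\mathbb E[\mathcal D\,(\sum t_\alpha-m/2)^2]=0$ [14, Thm. 5.3]. Take

$$h=m^{-2}\Big(\big(\textstyle\sum t_\alpha-\frac m2\big)^2-\frac18\Big),\qquad\varepsilon'=\frac1{9m^2},\qquad n=m^7.$$

For large odd m, the matrix with entries

$$\Big(\sum_{\alpha\in S}t_\alpha-\frac m2\Big)^2-\frac18\tag{4.15}$$

thus has psd rank at least $2^m$.

Apply Proposition 2 with this n and F₀ = m²/4 − 3/16. Let 𝖪 have size R and the accuracy given there. The set $\{J\in\mathcal J:f_J\in\mathsf K\}$ is a linear image of an affine section of a semidefinite cone of size at most R + 2n². To see this, append the bounds on J as diagonal entries.

For each S, this set contains the point J for which

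$$F_J(t)=\Big(\sum_{\alpha\in S}t_\alpha-\frac m2\Big)^2-\frac3{16},$$

since this function has minimum 1/16. Every point of the set satisfies $F_J(t)+1/16\ge0$ for all t. The corresponding slack matrix is (4.15), so $R+2n^2\ge2^m$.

The integer N in Proposition 2 is $m^{O(1)}$, and a description with a finer accuracy also has every coarser one. The claim follows. ∎

*Remark 1* The form of this bound is sharp up to the exponent. By Lemma 1, the functionals $z\mapsto u_\kappa[z](x)$ are represented by a bounded subset of $W_0^{1,q'}(D)$. Its metric entropy in L¹ at scale 1/N is O(N²) [4]. A finite net therefore gives a description of accuracy 1/N by exp(O(N²)) linear inequalities.

## 5 Consequences for Relaxations and Optimal Design

The relaxations (1.3) and (1.4) inherit the hardness when their tolerance is exponentially small. We state this for the random checkerboard, in which κ takes the values 1 and K independently and with equal probability on the squares of a grid of width 1/M. We take $\varphi(t)=t_+^2$.

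**Corollary 1** *Fix a rational K > 1. For the random checkerboard, replace the state constraint in (P) by (1.3) or by (1.4). Computing the optimal value within 1/N is NP-hard when M and N are given in unary, and p or ε is given in binary.*

*Proof* Use the instances of Theorem 1. In the first case, z = 0 is feasible.

In the second case, the needles have polynomially bounded total perimeter. So some checkerboard configuration lies within $n^{O(1)}/M$ of $\kappa_t$ in L¹. It has probability at least $2^{-4M^2}$.

Take M polynomially large. By Lemma 1, for this configuration every z with ‖z‖ ≤ c/N violates the obstacle by at least 1/N on a disc of radius $N^{-O(1)}$. All such controls are infeasible if $1-p<2^{-4M^2}$, or if $\varepsilon=2^{-4M^2}N^{-C}$ with C large. The optimal value is then at least c²/(2N²). Conclude as in Theorem 1. ∎

Unless P = NP, no algorithm for this model can therefore replace the polynomial dependence on 1/ε in [13] by a running time polynomial in log(1/ε), the inverse accuracy and the size of the data.

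**Corollary 2** *Fix a rational K > 1. Given a rational polynomial f and N in unary, it is NP-hard to compute within 1/N the infimum of $u_\kappa[f](0)$ over all measurable κ: D → {1,K}. The same holds for the infimum over 𝒜, and for the infimum over all H-limits of two-phase designs.*

*Proof* In Proposition 2, the first case bounds $u_\kappa[f_J](0)$ from below on all of 𝒜. The second case is witnessed by a two-phase design. Along an H-convergent sequence, the states converge uniformly by Lemma 1. Passing to H-limits therefore leaves the infimum unchanged. ∎

## 6 Conclusion and Outlook

For every fully supported random conductivity on the disc, at every rational contrast, the almost sure state constraint defines a convex set for which approximate membership is NP-hard. For suitable obstacles, this set has no small semidefinite description. In this setting, weakening the constraint, as Kouri, Staudigl and Surowiec do, or restricting the data is necessary for polynomial worst-case complexity unless P = NP.

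These are worst-case statements at inverse polynomial accuracy, and the exponents in the reduction are large. They do not address a fixed accuracy or typical data. The proof also uses the complex structure of the plane, in Lemma 3 and in (4.6). The three-dimensional case remains open here.

## References

1. Angeris, G., Vučković, J., Boyd, S.: Heuristic methods and performance bounds for photonic design. Opt. Express **29** (2021)
2. Barahona, F.: On the computational complexity of Ising spin glass models. J. Phys. A **15** (1982)
3. Ben-Tal, A., Nemirovski, A.: Robust convex optimization. Math. Oper. Res. **23** (1998)
4. Birman, M.Sh., Solomyak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. **73** (1967)
5. Brezis, H.: How to recognize constant functions. Connections with Sobolev spaces. Russian Math. Surveys **57** (2002)
6. De las Cuevas, G., Cubitt, T.S.: Simple universal models capture all classical spin physics. Science **351** (2016)
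7. Geiersbach, C., Henrion, R.: Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965
8. Geiersbach, C., Henrion, R., Pérez-Aros, P.: Numerical solution of an optimal control problem with probabilistic and almost sure state constraints. arXiv:2311.15115
9. Geiersbach, C., Hintermüller, M.: Optimality conditions and Moreau–Yosida regularization for almost sure state constraints. arXiv:2108.01391
10. Geiersbach, C., Milz, J.: Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization. arXiv:2507.06982
11. Geiersbach, C., Wollner, W.: Optimality conditions for convex stochastic optimization problems in Banach spaces with almost sure state constraints. arXiv:2009.04168
12. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoret. Comput. Sci. **1** (1976)
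13. Kouri, D.P., Staudigl, M., Surowiec, T.M.: A relaxation-based probabilistic approach for PDE-constrained optimization under uncertainty with pointwise state constraints. Comput. Optim. Appl. **85** (2023)
14. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. Proc. STOC (2015). arXiv:1411.6317
15. Littman, W., Stampacchia, G., Weinberger, H.F.: Regular points for elliptic equations with discontinuous coefficients. Ann. Scuola Norm. Sup. Pisa **17** (1963)
16. Meyers, N.G.: An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa **17** (1963)
17. Milton, G.W.: The Theory of Composites. Cambridge University Press (2002)
18. Mukherjee, D., Panda, A.A.: Supermodularity and robust optimization in elliptic PDEs. arXiv:2611.02573
19. Murat, F., Tartar, L.: Calculus of variations and homogenization. In: Topics in the Mathematical Modelling of Composite Materials. Birkhäuser (1997)
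20. Rohn, J., Kreinovich, V.: Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. SIAM J. Matrix Anal. Appl. **16** (1995)
21. Rosenberg, I.G.: Reduction of bivalent maximization to the quadratic case. Cahiers Centre Études Rech. Opér. **17** (1975)
22. Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z., Thomas, R.R.: Positive semidefinite rank. Math. Program. **153** (2015)
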